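\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mE}{\mathsf{E}}
\newcommand{\mI}{\mathsf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lt}{\mathcal{L}_2}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ave}{Ave}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\title{The Critical Value of $\Lt$-Discrepancy Rerandomization,\\ down to the Optimal Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much covariate balance $\Lt$-discrepancy rerandomization can achieve, for two uniformly distributed covariates and any fixed number $L$ of treatment groups. With $N$ test units and acceptance probability $e^{-rN}$, the critical value is asymptotic in probability to $L(L-1)^2\log^2N/(8\pi^2rN^2)$. The formula holds over the whole range $0<r\le\log L$, and the endpoint gives the discrepancy of the optimal assignment. In particular, the best two-coloring of $N$ random points in the unit square has $\Lt$-discrepancy $(1+o(1))\log N/(\pi\sqrt{8\log 2})$. Thus the small-ball asymptotics of the Brownian sheet remain exact for the randomization distribution all the way to its smallest value.
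\end{abstract}

\section{Introduction}

An experimenter who has measured covariates on $N$ test units can use them when dividing the units among $L$ treatments. Rerandomization \citep{MR} does so by drawing uniformly from the fraction $p$ of assignments with the smallest imbalance. It ranges from complete randomization, at $p=1$, to the optimal assignment studied by \citet{Kallus}. The trade-off between randomness and balance is described by the critical value $a_p$, the largest imbalance that is accepted.

This trade-off is well understood for criteria based on covariate means. \citet{LDR} treated fixed $p$, and \citet{WL} allowed $p\to0$. At the other extreme, the optimal assignment solves a random vector balancing problem \citep{TMR}. When there are proportionally many constraints with independent entries, its exact threshold is known from work on the symmetric binary perceptron \citep{PX,ALS}.

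\citet{LK} proposed to balance entire covariate distributions, for any $L$, by means of a kernel discrepancy. They bounded the covariate part of the variance of the difference-in-means estimators by a multiple of $a_p$, and they recommended the $\Lt$-discrepancy when the response model is uncertain. They approximated $a_p$ analytically for the linear kernel, but for the $\Lt$-discrepancy they had to simulate it. Simulation does not reach the far tail, so it cannot tell how small this criterion can be made.

The optimal $\Lt$-discrepancy is also the mean-square version of Tusn\'ady's problem in discrepancy theory. \citet{MNT} proved worst-case lower bounds, including one for average discrepancy. In the supremum norm, the upper bound of \citet{Nikolov} has recently been matched in the plane by \citet{Wei}, and in higher dimensions by \citet{Lei} and \citet{Wengiel}. Lemma 3.1 of \citet{Lei}, a spectral bound for random points, points to the order $\log N$ for the planar $\Lt$ problem. These results all concern orders of magnitude. To our knowledge, a leading constant was not known for any version of the problem in dimension two or more.

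In this paper, we find the leading constant of $a_p$ for two covariates, for every $L$ and every exponential rate of $p$, including the optimum. The lower bound is a first-moment calculation. For the upper bound, we choose the assignment first and then generate the digits of one covariate so as to favor it. We show that these digits can be corrected to exactly uniform ones with little loss. The small remaining errors accumulate over large rectangles, and we cancel them by relabeling a vanishing fraction of the units.

Several ingredients come from earlier work. The cells on which we reveal digits are those of \citet{Wei}, which go back to \citet{Talagrand}. Planting, and second moments over doubly stochastic matrices, are standard for random constraint problems \citep{AN,ALS}. The correction of the digits is the coupling of \citet{Marton}. The relabeling adapts the biased coin of \citet{Efron} and the thinning of \citet{DFGR}.

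\section{Preliminary: $\Lt$-Discrepancy}

Let the covariates $z_1,\dots,z_N$ lie in $[0,1]^2$, and let $L$ divide $N$. A \emph{labeling} is any vector in $\{1,\dots,L\}^N$. An \emph{assignment} is a labeling with equal group sizes. Write $F_q$ and $F$ for the empirical covariate distributions of group $q$ and of all the units. The criterion of \citet{LK} is $\sum_qD^2(F_q,F;K)$, where
\[
D^2(F_q,F;K)=\iint K\,d(F_q-F)\,d(F_q-F),\qquad K(z,z')=\prod_{j=1}^2\big(1+\min(z_j,z_j')\big).
\]
The critical value $a_p$ is the smallest $a$ such that at least a fraction $p$ of the assignments have criterion at most $a$.

Choose $v_1,\dots,v_L\in\mathbb R^{L-1}$ with $v_a^\top v_{a'}=L\one(a=a')-1$. These vectors have mean zero and identity covariance. Put $(s_i,\tau_i)=(1,1)-z_i$, and for a labeling $X$ define
\[
\Delta(s,\tau)=\sum_iv_{X_i}\one(s_i\le s,\ \tau_i\le\tau).
\]
For an assignment, $F_q-F=N^{-1}\sum_i(v_q^\top v_{X_i})\delta_{z_i}$. Expanding the kernel gives
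\begin{equation}\label{eq:rep}
\sum_{q=1}^LD^2(F_q,F;K)=\frac{L}{N^2}\cE(X),\qquad
\cE(X)=\iint|\Delta|^2+\int|\Delta(s,1)|^2ds+\int|\Delta(1,\tau)|^2d\tau .
\end{equation}
Let $\|\Delta\|_*$ be the $\Lt$ distance from $\Delta$ to the additive functions $f_1(s)+f_2(\tau)$, so that $\|\Delta\|_*^2\le\cE(X)$. Finally, set
\[
\cE_r=\frac{(L-1)^2\log^2N}{8\pi^2r}.
\]

\section{Critical Value and Optimal Assignment}

Proofs of all results are collected in the Supplementary Material.

\begin{theorem}\label{thm:main}
Let $z_1,\dots,z_N$ be independent and uniform on $[0,1]^2$. Fix $L\ge2$ and $0<r\le\log L$, and let $p=e^{-rN}$. As $N\to\infty$,
\[
\frac{N^2a_p}{\log^2N}\longrightarrow\frac{L(L-1)^2}{8\pi^2r}\qquad\text{in probability.}
\]
For $r=\log L$, $a_p$ is the minimum of the criterion over all assignments.
\end{theorem}

A Gaussian heuristic explains the constant. The squared $\Lt$ norm of a Brownian sheet is below $x$ with probability $\exp\{-(1+o(1))\log^2x/(8\pi^2x)\}$ as $x\to0$ \citep{Csaki}. If $\Delta/\sqrt N$ consisted of $L-1$ independent sheets, the $e^{-rN}$ quantile of $\cE$ would be about $\cE_r$. Weak convergence says nothing so far into the tail. Theorem \ref{thm:main} shows that the prediction nevertheless holds until no assignments are left.

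Under their additive response model, Theorem 3 of \citet{LK} bounds the covariate part of the summed variances of all pairwise estimators by $La_pV(f)^2$. Here $V(f)$ is the variation of the covariate effect. Theorem \ref{thm:main} evaluates this guarantee. It also shows that keeping $L^{\delta N}$ acceptable assignments, rather than only the best ones, inflates the guarantee by just the factor $1/(1-\delta)$.

The lower bound holds in the following stronger form.

\begin{theorem}\label{thm:lower}
Let the covariates be as in Theorem \ref{thm:main}, where now $L$ need not divide $N$. Fix $r>0$ and $0<\kappa<1$. With probability tending to one, at most $L^N\exp\{-rN-(1-\kappa)rN/4\}$ labelings satisfy $\|\Delta\|_*^2\le\kappa\cE_r$.
\end{theorem}

\noindent{\bf Example 1}. For $L=2$, the function $\Delta$ is the signed count of a two-coloring in an anchored rectangle. The two theorems show that the minimum of $(\iint\Delta^2)^{1/2}$ over all colorings is asymptotic to $\log N/(\pi\sqrt{8\log2})\approx0.135\log N$.

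\medskip
For piecewise constant densities, the optimum depends on the density only through its support.

\begin{corollary}\label{cor:hist}
Let $z_1,\dots,z_N$ be independent, with a common density that is constant on each rectangle of a fixed grid in $[0,1]^2$. If its support has area $A$, then in probability
\[
\frac{N^2}{\log^2N}\min_X\sum_{q=1}^LD^2(F_q,F;K)\longrightarrow\frac{A\,L(L-1)^2}{8\pi^2\log L}.
\]
\end{corollary}

\section{Construction of Acceptable Assignments}

\subsection{Cells}\label{sec:cells}

Fix $r>0$, a small $\varepsilon>0$ and an integer $B\ge3$. Put
\[
\ell=\log N,\quad u=\log\ell,\quad Y=u^{4/5},\quad H=\sum_{k=1}^{B-1}\frac1k,\quad\rho=\frac{\pi YH}4,\quad J=\Big\lfloor\log_B\frac N{\ell^{3/2}}\Big\rfloor .
\]
Let $n_0=\lfloor rN/((L-1)\rho JB^J)\rfloor$ and $w=N/(n_0B^J)$. Then $n_0\to\infty$, $w$ has order $\ell Y$, and
\begin{equation}\label{eq:budget}
(L-1)\rho\,JN/w=(1+o(1))rN .
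\end{equation}
Unless stated otherwise, constants $c,C>0$ may depend on $L,r,\varepsilon,B$, and $N$ is large.

Sort the units by $\tau_i$. The $s_i$ remain independent and uniform, and they are independent of the ordered $\tau_i$. Cut the list into $N/w$ \emph{slabs of level $0$}, whose sizes are multiples of $L$ within $L$ of $w$. These sizes are arranged in a uniformly random order, on which we condition except at one place. A \emph{slab of level $j$} is one of the successive blocks of $B^j$ slabs of level $0$.

A \emph{strip of level $j$} is a $B$-adic interval of length $B^{-j}$. The \emph{digit} $b_i\in\{1,\dots,B\}$ of level $j$ records which child of its level-$j$ strip contains $s_i$. A \emph{cell} $R$ of level $j$, for $0\le j<J$, consists of the units of one slab whose $s_i$ lie in one strip, both of that level. Each level has $N/w$ cells, with about $w$ units each. We write $\Ave$ for the expectation averaged over the levels and over the cells, or strips, of each level.

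On $\{1,\dots,n\}$, take the orthonormal basis made of the constant $1$, with index $0$, and the functions $\sqrt2\cos(\pi k(i-\frac12)/n)$, $1\le k<n$. If $\hat f_k$ is the sum of $f_i$ against the $k$th function, then
\begin{equation}\label{eq:cos}
\frac1n\sum_{t=1}^n\Big|\sum_{i\le t}f_i-\frac tn\hat f_0\Big|^2=\sum_{k=1}^{n-1}\frac{|\hat f_k|^2}{\omega_{n,k}^2},\qquad\omega_{n,k}=2n\sin\frac{\pi k}{2n}.
\end{equation}
Denote this basis by $\phi_k$ for the digits and by $\chi_m$ for the positions within a slab. For a labeling $x$ and a cell $R$, let
\[
S_{km}=w^{-1/2}\sum_{i\in R}v_{x_i}\phi_k(b_i)\chi_m(i)\quad(1\le k<B),\qquad\beta_{km}=\Big(\frac Y{km}\Big)^2\quad(m\ge1).
\]
By \eqref{eq:cos}, $S_{km}$ enters the discrepancy with weight roughly proportional to $\beta_{km}$. We will reduce its variance by the factor $1+\beta_{km}$. This costs about $(L-1)\rho$ in relative entropy per cell, which explains \eqref{eq:budget}.

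\subsection{Planting an Assignment}\label{sec:plant}

Let $M=\lceil\exp(u^{3/5})\rceil$ and $\gamma=M^{-40}$. Let $\eta w$ be the largest multiple of $LM$ not exceeding $w/M$, and put $\eta'=\eta/(1-\eta)$. The first $\eta w$ units of each level-$0$ slab are \emph{pool} units, and the others are \emph{main} units. Draw labels $x$ by complete randomization, separately among the pool units and among the main units of each level-$0$ slab.

We generate the digits level by level, using \emph{provisional} digits $b_i'$. In a cell $R$, for $1\le k<B$ and $0\le m\le Y^4$, define
\[
G_{km}=\sum_{\text{main }i\in R}\frac{v_{x_i}\phi_k(b_i')\chi_m(i)}{\sqrt{(1-\eta)w}},\qquad
U_k=\sum_{\text{pool }i\in R}\frac{v_{x_i}\phi_k(b_i')}{\sqrt{\eta w}} .
\]
Our target for $(G,U)$ is the centered normal law $\nu$ under which the vectors
\[
U_k,\qquad G_{k0}+\sqrt{\eta'}\,U_k,\qquad G_{km}\ (m\ge1)
\]
are independent, with covariances $\mI$, $\gamma\mI$ and $\mI/(1+\beta_{km})$, respectively. Put $\mE=\sum_{k,m\ge1}\beta_{km}G_{km}G_{km}^\top$, and write its mean under $\nu$ as $\bar e\,\mI$. Let $\lambda(G,U)$ be the density of $\nu$ relative to the standard normal law, multiplied by piecewise linear cutoffs in $\|\mE-\bar e\mI\|$ and $|U|$. The cutoffs equal one up to $\varepsilon\rho/2$ and $Y$, respectively, and vanish beyond twice these values.

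At each level, the pool units first receive independent uniform digits $b_i=b_i'$. Then each cell is treated as follows.
\begin{enumerate}
\item Let $\bar\lambda$ be the mean of $\lambda(G,U)$ over uniform provisional digits of the main units. Draw these digits with density, relative to the uniform law,
\[
\Lambda_R(x)=\frac{\lambda(G,U)+e^{-Y^2}}{\bar\lambda+e^{-Y^2}}\quad\text{if }\bar\lambda\ge\tfrac12,\qquad\Lambda_R(x)=1\quad\text{otherwise.}
\]
\item Reveal them one at a time. Let $p_i$ be the conditional law of $b_i'$ given all digits revealed so far, but \emph{not} given $x$. Set $b_i=b_i'$ with probability $\min\{1,1/(Bp_i(b_i'))\}$. Otherwise draw $b_i$ with probabilities proportional to $(1/B-p_i(b))_+$.
\end{enumerate}
The actual digits $b_i$ determine the cells of the next level. Digits of levels $J$ and higher are independent and uniform.

The second step changes little if the provisional digits are nearly uniform to an observer who does not know $x$. The following inequality makes this true for every $r<\log L$. For a law $P$ on pairs of labels, write $\KL(P)=\sum P\log(L^2P)$. For a matrix $Q$ of norm at most one, write $g(Q)=\sum_q(1-\sqrt{1-q^2})$, summed over its singular values.

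\begin{lemma}\label{lem:entropy}
If $P$ has uniform marginals and $Q=\sum P(a,a')v_av_{a'}^\top$, then
\[
\frac{g(Q)}{L-1}\le\frac{\KL(P)}{\log L}.
\]
\end{lemma}

\begin{proposition}\label{prop:plant}
Suppose $(1+2\varepsilon)r<(1-\varepsilon)^2\log L$.
\begin{enumerate}
\item[(i)] The $s_i$ are independent and uniform. The labels and the digits of levels at most $j$ are independent between slabs of level $j$, and their law is invariant under permutations of the $L$ label names.
\item[(ii)] In every cell, $\E|S_{km}|^n\le C_nY^n$ for all $k,m$ and $n\ge1$. Moreover,
\[
\Ave|S_{k0}|^2\le C\gamma,\qquad\Ave|S_{km}|^2\le\frac{L-1}{1+\beta_{km}}+M^{-1/3}\quad(1\le m\le Y^4).
\]
\item[(iii)] With probability at least $1-1/N$, the law of $x$ given all provisional and actual digits has no atom heavier than $L^{-N}e^{(1+2\varepsilon)rN}$.
\end{enumerate}
\end{proposition}

\subsection{Relabeling the Pool}

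The coefficients $S_{k0}$ are small, but they add up like a random walk along each strip. We cancel them by relabeling one pool unit in every $M$. The choice among $M$ candidates lets us bias all digits of the chosen unit at once, strongly enough that the relabeling adds negligible noise.

\begin{proposition}\label{prop:relabel}
Under the condition of Proposition \ref{prop:plant}, at most $N/M$ units can be relabeled to give an assignment $X$ with
\[
\E\,\cE(X)\le\big(1+C_0H^{-1/2}+o(1)\big)\cE_r,
\]
where $C_0$ is an absolute constant.
\end{proposition}

\section{Conclusion}

For two uniform covariates, the critical value of $\Lt$-discrepancy rerandomization has an explicit asymptotic form at every exponentially small acceptance probability and for every number of treatment groups. The same formula gives the best balance that any assignment can achieve.

The result has three limitations. The construction uses conditional laws that we do not know how to compute efficiently. Our error terms decay very slowly, so the formula is a benchmark and not a finite-sample calibration. Finally, we have not treated $d\ge3$ covariates, where the independence between slabs fails. There the Gaussian heuristic suggests multiplying the formula for $a_p$ by $(\log N/\pi)^{2d-4}/((d-1)!)^2$, which we leave as a conjecture.

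\begin{thebibliography}{99}\small
\bibitem[Abbe et al.(2021)]{ALS} Abbe, E., Li, S. and Sly, A. (2021). Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. \emph{FOCS}.
\bibitem[Achlioptas and Naor(2005)]{AN} Achlioptas, D. and Naor, A. (2005). The two possible values of the chromatic number of a random graph. \emph{Ann. Math.} 162.
\bibitem[Cs\'aki(1984)]{Csaki} Cs\'aki, E. (1984). On small values of the square integral of a multiparameter Wiener process. In \emph{Statistics and Probability (Visegr\'ad, 1982)}.
\bibitem[Dwivedi et al.(2019)]{DFGR} Dwivedi, R., Feldheim, O., Gurel-Gurevich, O. and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. \emph{Probab. Theory Related Fields} 174.
\bibitem[Efron(1971)]{Efron} Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika} 58.
\bibitem[Kallus(2018)]{Kallus} Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. \emph{J. R. Stat. Soc. B} 80.
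\bibitem[Lei(2026)]{Lei} Lei, Y. (2026). Tusn\'ady's problem and online two-sample thinning. arXiv:2611.08455.
\bibitem[Li et al.(2018)]{LDR} Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. \emph{PNAS} 115.
\bibitem[Li and Kang(2019)]{LK} Li, Y. and Kang, L. (2019). Kernel discrepancy-based rerandomization for controlled experiments. arXiv:1901.08984.
\bibitem[Marton(1986)]{Marton} Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32.
\bibitem[Matou\v{s}ek et al.(2020)]{MNT} Matou\v{s}ek, J., Nikolov, A. and Talwar, K. (2020). Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}
\bibitem[Morgan and Rubin(2012)]{MR} Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40.
\bibitem[Nikolov(2017)]{Nikolov} Nikolov, A. (2017). Tighter bounds for the discrepancy of boxes and polytopes. \emph{Mathematika} 63.
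\bibitem[Perkins and Xu(2021)]{PX} Perkins, W. and Xu, C. (2021). Frozen 1-RSB structure of the symmetric Ising perceptron. \emph{STOC}.
\bibitem[Talagrand(1994)]{Talagrand} Talagrand, M. (1994). The small ball problem for the Brownian sheet. \emph{Ann. Probab.} 22.
\bibitem[Turner et al.(2020)]{TMR} Turner, P., Meka, R. and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. \emph{COLT}.
\bibitem[Wang and Li(2022)]{WL} Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. \emph{Ann. Statist.} 50.
\bibitem[Wei(2026)]{Wei} Wei, Z. (2026). Tight bounds for Tusn\'ady's problem in the plane. arXiv:2610.08130.
\bibitem[Wengiel(2026)]{Wengiel} Wengiel, N. (2026). Resolving Tusn\'ady's problem. arXiv:2611.06998.
\end{thebibliography}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{lemma}{0}
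\renewcommand{\thelemma}{S\arabic{lemma}}

\section*{S1. Proofs and Derivations}

The symbol $\iota$ denotes any quantity that is $O(e^{-cY})$. For fixed positive constants,
\[
Y^C\ll M^c,\qquad M^C\ll e^{cY},\qquad e^{CY}\ll\ell^c .
\]

We use the following \emph{normal approximation}. Let $\xi_i$ be independent vectors in $\mathbb R^D$, and let $h$ be $1$-Lipschitz. Replacing $\sum\xi_i$ by a normal vector with the same mean and covariance changes $\E h$ by at most $C(D\sum\E|\xi_i|^3)^{1/3}$. This follows by smoothing $h$ with a Gaussian kernel and applying Lindeberg's replacement argument. Changing each covariance entry by at most $\delta$ costs at most a further $D\sqrt\delta$, by the Powers--St\o rmer inequality. In our applications $D\le Y^C$, both $\delta$ and $\sum\E|\xi_i|^3$ are at most $\ell^{-c}$, and the Lipschitz constant is at most $e^{CY}$. The total error is then at most $\ell^{-c}$, with a smaller $c$.

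\subsection*{Lemmas \ref{lem:signs} and \ref{lem:hom} and Proofs}

\begin{lemma}\label{lem:signs}
Let $f_1,\dots,f_N$ be independent random vectors with $\sum\E f_if_i^\top\preceq NA_1\mI$ and $\sum\E|f_i|^2\le NA_2$. Then
\[
\E\max_{y\in[-1,1]^N}\Big|\sum y_if_i\Big|\le N\sqrt{A_1}+4\sqrt{NA_2}.
\]
\end{lemma}

\begin{proof}
The maximum equals $\sup_{|h|\le1}\sum|h^\top f_i|$. For each $h$, the mean of this sum is at most $N\sqrt{A_1}$. By symmetrization and the contraction inequality, the supremum of the centered sums has mean at most $4\E|\sum\pm f_i|\le4\sqrt{NA_2}$, where the signs are independent and uniform.
\end{proof}

\begin{lemma}\label{lem:hom}
With probability at least $1-\ell^{-1/5}$, the following holds for every $y\in[-1,1]^N$. All but at most $\ell^{4/5}N/w$ cells $R$ satisfy
\[
\Big|\sum_{i\in R}y_i\chi_m(i)\Big|\le w\ell^{-1/8}\qquad\text{for all }1\le m\le2Y^4 .
\]
The same is true if the slabs are $\tau$-intervals of length $B^jw/N$ and the $\chi_m$ are the continuous cosines on them.
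\end{lemma}

\begin{proof}
Fix $m$. Regard $\sqrt{N/w}\,\one_R\chi_m$ as a function of a uniform pair $(s,i)$, or $(s,\tau)$. These functions have norm $1+o(1)$ and are orthogonal within each level. Let $f$ and $f'$ be linear combinations from levels $j<j'$. For each $s$, $f$ has mean zero on every level-$j$ slab. Also $f'$ is within $CmB^{j-j'}\|f'\|$ in norm of its averages over those slabs. Hence
\[
|\langle f,f'\rangle|\le\min(1,CmB^{j-j'})\|f\|\|f'\|,
\]
and the Gram matrix of the whole family has norm at most $C\log Y$. The family has $JN/w=o(N)$ members. Lemma \ref{lem:signs} gives
\[
\E\max_y\Big[\sum_R\Big(w^{-1}\sum_{i\in R}y_i\chi_m(i)\Big)^2\Big]^{1/2}\le C\sqrt{(N/w)\log Y}.
\]
By Markov's inequality, with the stated probability the sum over $R$ is at most $\ell^{1/2}N/w$ for all $y$ and $m$. Each $m$ then excludes at most $\ell^{3/4}N/w$ cells.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}

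\begin{proof}
Choose $\delta$ small and then $B$ large. In this proof $C$ does not depend on $\delta$ or $B$, and the slabs are $\tau$-intervals of length $B^jw/N$. Rescale each cell to the unit square, with coordinates $(s',\tau')$. Call a labeling $x$ \emph{low} if $\|\Delta\|_*^2\le\kappa\cE_r$. Let $\Delta^\circ$ be $\Delta$ minus its best additive approximation. For a smooth $\psi$ that vanishes on the boundary of a cell $R$,
\begin{equation}\label{eq:parts}
\sum_{i\in R}v_{x_i}\psi(s_i',\tau_i')=\iint\Delta^\circ\,\partial_{s'}\partial_{\tau'}\psi\,ds'd\tau' .
\end{equation}

\emph{Step 1: low labelings have small sine coefficients.} For $1\le k\le\delta^3B$ and $1\le m\le Y/\delta$, put $\tilde\beta_{km}=\min(\beta_{km},\delta^{-2})$. Let $T(x)$ be the vector, indexed by all $R,k,m$, with components
\[
(\tilde\beta_{km}/w)^{1/2}\sum_{i\in R}v_{x_i}\,2\sin(\pi ks_i')\sin(\pi m\tau_i').
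\]
The functions $\sqrt{N/w}\,\one_R\,2\cos(\pi ks')\cos(\pi m\tau')$ are orthonormal within each level, and have mean zero in $s$ on the strips of that level. By Poincar\'e's inequality, a combination $f$ from level $j$ is within $\delta^3B^{1-n}\|f\|$ of its averages over the strips of level $j+n$. So the Gram matrix over all levels has norm at most $1+C\delta^3$. Using \eqref{eq:parts}, \eqref{eq:budget} and $H\ge\log B$, we find that every low labeling satisfies
\[
\tfrac12|T(x)|^2\le(1+C\delta^3)\frac{\pi^4Y^2N}{2w^2}\,\kappa\cE_r\le(\kappa r+C\delta)N .
\]

\emph{Step 2: passing to digits.} Define $\bar T(x)$ by replacing $\sin(\pi ks')$ with its average over the child strip containing $s$. For a combination $f$ of the level-$j$ functions defining $T$, the error is the sum over $n\ge1$ of the martingale differences of $f$ at the digit of level $j+n$. The $n$th difference has norm at most $\delta^3B^{1-n}\|f\|$. For fixed $n$, the differences from distinct levels are orthogonal. Also $\sum\tilde\beta_{km}\le2YH/\delta$. So Lemma \ref{lem:signs} applies to each label coordinate of $T-\bar T$, with $A_1=C\delta^4/N$ and $A_2=C\delta^5$. With probability at least $1-C\delta$, therefore, $|T-\bar T|\le\delta\sqrt N$ for all $x$. On this event,
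\begin{equation}\label{eq:lowT}
\tfrac12|\bar T(x)|^2\le(\kappa r+C\delta)N\qquad\text{for every low }x.
\end{equation}

\emph{Step 3: most cells have full covariance.} Call $R$ \emph{good} for $x$ if it has at most $2w$ units and
\[
w^{-1}\sum_{i\in R}v_{x_i}v_{x_i}^\top\otimes\big(2\sin(\pi m\tau_i')\sin(\pi m'\tau_i')\big)_{m,m'}\succeq(1-\delta)\mI .
\]
On an event of probability tending to one, all but a fraction $o(1)$ of the cells are good, uniformly over low $x$. Indeed, by Lemma \ref{lem:hom} the matrix is $(w^{-1}\sum_{i\in R} v_{x_i}v_{x_i}^\top)\otimes\mI+o(1)$ in almost all cells, so it suffices to control the label counts. Apply \eqref{eq:parts} to a fixed $0\le\psi\le1$ that equals one outside a boundary layer of area $\delta'\ll\delta$. The right side has average size $O(\|\Delta\|_*)=O(\ell)=o(w)$ over the cells. Almost all cells have $(1+o(1))w$ units, of which at most $2\delta'w$ lie in the layer. So in almost all cells each label count is within $C\delta'w$ of $w/L$.

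\emph{Step 4: the first moment.} Fix $x$, and condition on the $\tau_i$ and on the digits of levels below $j$. The parts $\bar T_R$ of $\bar T$ belonging to cells of level $j$ are then independent, and it is known which of these cells are good. The covariance matrix of the averaged functions $\sqrt2\sin(\pi ks')$ dominates $1-\delta$ times a projection of corank one. For a normal vector with covariance $\Sigma$ and any mean, the expectation of $e^{-|\cdot|^2/2}$ is at most $\det(\mI+\Sigma)^{-1/2}$. The normal approximation and eigenvalue interlacing therefore give $\E e^{-|\bar T_R|^2/2}\le e^{-(L-1)\Phi}$ in a good cell, where
\[
\Phi=\frac12\sum_{k,m}\log\big(1+(1-2\delta)\tilde\beta_{km}\big)-\frac Y\delta\log(1+\delta^{-2})-1\ge2\rho\big(1-C\delta\log\delta^{-1}\big).
\]
The last bound uses $\int_0^\infty\log(1+y^{-2})dy=\pi$ and holds for $B$ large in terms of $\delta$. Multiplying over the levels,
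\[
\E\exp\big\{-\tfrac12|\bar T(x)|^2+(L-1)\Phi\cdot\#\{\text{good cells}\}\big\}\le1 .
\]
By \eqref{eq:budget} and \eqref{eq:lowT}, the probability that $x$ is low and the events of Steps 2 and 3 occur is at most $\exp\{-(2-\kappa)rN+CN\delta\log\delta^{-1}\}$. Sum over $x$, apply Markov's inequality, and let $\delta\to0$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:entropy}}

\begin{proof}
Let $(a,a')\sim P$ and $p_{aa'}=LP(a,a')$. Consider the map $f\mapsto f(a)-\E[f(a)\mid a']$, from $\Lt$ of the uniform law to $\Lt(P)$. Its singular values are $0$ and the numbers $\sqrt{1-q^2}$. Apply it to the orthonormal functions $\sqrt L\,\one(a=b)$, and pair the $b$th image with its normalized restriction to $\{a=b\}$. These restrictions have disjoint supports. Duality for the nuclear norm gives
\[
L-1-g(Q)\ge\sum_b\Big(\sum_{a'}p_{ba'}(1-p_{ba'})^2\Big)^{1/2}.
\]

The function $\varphi(p)=p\log^2p/(1-p)^2$, extended by continuity, is concave on $[0,1]$. To see this, put $p=e^{-2t}$, so that $\varphi=e^{-2A(t)}$ with $A(t)=\log(\sinh t/t)$. This $A$ is the cumulant generating function of the uniform law on $[-1,1]$. So $0\le A'\le1$ and $A''\ge0$, and
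\[
4p^2\varphi''(p)=(4A'^2-4A'-2A'')\varphi\le0 .
\]
Hence $\sum_{a'}\varphi(p_{ba'})\le L\varphi(1/L)=(L\log L/(L-1))^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{a'}p_{ba'}\log\frac1{p_{ba'}}\le\frac{L\log L}{L-1}\Big(\sum_{a'}p_{ba'}(1-p_{ba'})^2\Big)^{1/2}.
\]
The average of the left side over $b$ is $\log L-\KL(P)$, and the lemma follows.
\end{proof}

\subsection*{Lemma \ref{lem:gauss} and Proof}

\begin{lemma}\label{lem:gauss}
The function $\lambda$ is $e^{CY}$-Lipschitz and at most $\frac13e^{(1+\varepsilon)(L-1)\rho}$. For fixed $U$ with $|U|\le Y$, its mean over a standard normal $G$ is $1-\iota$.

Next, let $(G,U)$ and $(G',U')$ be jointly normal with joint mean $\mu$, each with identity covariance. Suppose $\cov(G_{km},G'_{km})=Q$ and $\cov(U_k,U_k')=\tilde Q$ for all $k,m$, and that all other cross-covariances vanish. Then
\[
\log\E\,\lambda(G,U)\lambda(G',U')\le(1+\varepsilon)\rho\,g(Q)+C\eta^2\|\tilde Q\|^2+C\sqrt\eta\,|\mu|^2 .
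\]
\end{lemma}

\begin{proof}
Let $\Phi=\frac12\sum\log(1+\beta_{km})$. Comparison with integrals gives $\Phi\le2\rho$ and $\bar e=\sum\beta_{km}/(1+\beta_{km})=2\rho+O(1)$. We have $\lambda\le\lambda_1\lambda_2$, where
\[
\lambda_1=e^{(L-1)\Phi-\tr\mE/2}\,\one(\|\mE-\bar e\mI\|\le\varepsilon\rho)
\]
and $\lambda_2$ is the density ratio of $(G_{\cdot0},U)$. Maximizing over $G_{\cdot0}$ shows that
\begin{equation}\label{eq:l2}
\lambda_2\le\gamma^{-LB}e^{\eta'|U|^2}.
\end{equation}
Since $\log M=o(Y)$, the bounds on $\lambda$ and its Lipschitz constant follow. Under $\nu$, the cutoff in $\mE$ equals one with probability $1-\iota$, by Bernstein's inequality. This gives the mean.

The factors $\lambda_1$ and $\lambda_2$ involve independent coordinates, so we treat them separately. As $\lambda_1$ is orthogonally invariant, we may take $Q$ diagonal, with entries $q\ge0$. In a direction with entry $q$, put $\vartheta=(1+\sqrt{1-q^2})/2$. On the support of $\lambda_1$, the corresponding diagonal entry $y$ of $\mE$ satisfies $y\ge\vartheta y+(1-\vartheta)(\bar e-\varepsilon\rho)$. Insert this bound in both copies and drop the indicators. The resulting Gaussian integral is largest when the mean is zero. Thus this direction contributes at most $\sum h(\beta_{km})+(1-\vartheta)\varepsilon\rho$ to $\log\E\lambda_1\lambda_1'$, where
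\begin{align*}
h(\beta)&=\log(1+\beta)-\tfrac12\log(1+\vartheta(1+q)\beta)-\tfrac12\log(1+\vartheta(1-q)\beta)-\frac{(1-\vartheta)\beta}{1+\beta}\\
&=\Big[-\log\Big(1-\frac{(1-\vartheta)\beta}{1+\beta}\Big)-\frac{(1-\vartheta)\beta}{1+\beta}\Big]-\frac12\log\Big(1-\Big(\frac{q\vartheta\beta}{1+\vartheta\beta}\Big)^2\Big).
\end{align*}
The second form shows that $h$ is nonnegative and increasing. The first form and the identity $\sqrt{1+q}+\sqrt{1-q}=2\sqrt\vartheta$ then give
\[
\sum h(\beta_{km})\le YH\int_0^\infty h(y^{-2})dy=\frac\pi2YH(1-\vartheta)=\rho\big(1-\sqrt{1-q^2}\big).
\]
Hence $\log\E\lambda_1\lambda_1'\le(1+\varepsilon/2)\rho\,g(Q)$.

For $\lambda_2$, note that $g(Q)\ge\|Q\|^2/2$. If $\|Q\|>1/2$, then \eqref{eq:l2} gives $\log\E\lambda_2\lambda_2'\le C\log M+C\eta|\mu|^2$, which suffices. Otherwise let $\Sigma$ and $\mu_0$ be the covariance and mean of $(G_{\cdot0},G'_{\cdot0})$, and put $D=\mI-\Sigma^{-1}$. Let $\xi$ be $-\sqrt{\eta'}(U,U')$ plus independent $N(0,\gamma\mI)$ noise. Writing out the densities gives
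\[
\E\lambda_2\lambda_2'\le(\det\Sigma)^{-1/2}\,\E\exp\big(\tfrac12\xi^\top D\xi+\mu_0^\top\Sigma^{-1}\xi\big).
\]
The mean of $\xi$ is $O(\sqrt\eta|\mu|)$. Its covariance $V$ is $O(\eta)$, with blocks $O(\eta\|\tilde Q\|)$ between the two copies. The matrix $D$ is $O(\|Q\|)$, with blocks $O(\|Q\|^2)$ within each copy. So the logarithm of the right side is at most
\[
C\|Q\|^2+\tfrac12\tr(DV)+C\sqrt\eta|\mu|^2\le C\|Q\|^2+C\eta^2\|\tilde Q\|^2+C\sqrt\eta|\mu|^2 .
\]
Finally, $C\|Q\|^2\le\varepsilon\rho\,g(Q)/2$ because $\rho\to\infty$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:plant}}

\begin{proof}
\emph{Step 1: basic properties.} Each actual digit is uniform given all digits revealed before its provisional digit. So the $s_i$ are independent and uniform. Through level $j$, both the prior of $x$ and the likelihood factor over the slabs of level $j$. Hence $p_i$ depends only on digits in its own slab, which gives the independence in (i). Permuting the label names acts orthogonally on $G$ and $U$ and preserves $\lambda$. This completes (i).

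By Lemma \ref{lem:gauss},
\begin{equation}\label{eq:Lam}
e^{-2Y^2}\le\Lambda_R\le e^{(1+\varepsilon)(L-1)\rho}.
\end{equation}
Conditioning on $x$ multiplies the law of the new digits in $R$ by $\Lambda_R(x)$ divided by its posterior mean. So, given $x$ and the lower levels, both the provisional and the actual digits in $R$ have density at most $e^{3Y^2}$. Let $f_i$ be bounded functions with mean zero over the digits, which may depend on $x$. Hoeffding's inequality and the binomial law of the cell size give
\begin{equation}\label{eq:mom}
\E\Big|\sum_{i\in R}f_i(b_i)\Big|^n\le C_n(wY^2)^{n/2},
\end{equation}
and likewise for $b_i'$. This proves the first claim in (ii).

\emph{Step 2: regular cells.} Call $R$ \emph{regular} for a pair of labelings $(x,x')$ if two conditions hold. First, under each labeling, every label count is within $w\ell^{-1/8}$ of $(1-\eta)w/L$ among the main units of $R$, and of $\eta w/L$ among its pool units. Second, the inequalities of Lemma \ref{lem:hom} hold in $R$ whenever $y$ is the indicator of the main units with a given pair of labels.

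Let $A_j$ be the maximum of $\E|\sum_{\text{main }i\in R}v_{x_i}|^2$ over the cells of level $j$. The sum for a cell of level $j+1$ splits into contributions from $B$ slabs, which are independent and centered by (i). Each is $1/B$ times the sum for a cell of level $j$, plus a term covered by \eqref{eq:mom}. Thus $A_0=0$ and $A_{j+1}\le2A_j/B+CwY^2$, so $A_j\le CwY^2$. The same holds for the pool.

Now suppose that each of $x$ and $x'$, jointly with the digits of levels below $j$, has the law of the construction. Chebyshev's inequality and Lemma \ref{lem:hom} show that the expected number of irregular cells at these levels is at most $\iota N$.

\emph{Step 3: two labelings in one cell.} Let $R$ have $n_R$ main units and $\tilde n_R$ pool units, with empirical laws $P_R$ and $\tilde P_R$ of the pairs $(x_i,x_i')$. Put $\alpha=(1+2\varepsilon)r/\log L$ and
\[
\Psi_R=n_R\KL(P_R)+\tilde n_R\KL(\tilde P_R),\qquad\Gamma_R=\frac\alpha J\Psi_R+\iota+CY\one(R\text{ is irregular}).
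\]
Fix $\delta>0$, the labelings $x,x'$, and the lower levels. Suppose that the provisional digits in $R$ are drawn independently, with densities $1+t_i$. We claim that
\begin{equation}\label{eq:cell}
\E\,\Lambda_R(x)\Lambda_R(x')\le\exp(\Gamma_R+\delta T),\qquad T=\sum_{i\in R}\|t_i\|_\infty^2 .
\end{equation}

By \eqref{eq:Lam}, we may assume that $R$ is regular and $T=O(Y)$. Choose laws $P$ and $\tilde P$ with uniform marginals within $\ell^{-c}$ of $P_R$ and $\tilde P_R$. Let $Q$ and $\tilde Q$ be their matrices from Lemma \ref{lem:entropy}. A product $\chi_m\chi_{m'}$ is a combination of $\chi_{m+m'}$ and $\chi_{|m-m'|}$. So, by regularity, the covariance of $(G,U,G',U')$ is within $\ell^{-c}$ of that in Lemma \ref{lem:gauss}; the $t_i$ change it by only $O(\sqrt{wT}/(\eta w))$. Each coordinate of the mean is $O(\sqrt T)$, so $C\sqrt\eta|\mu|^2\le\delta T$.

The event $\max(|U|,|U'|)>Y$ has probability at most $e^{-cY^2}$, and contributes $\iota$ to \eqref{eq:cell}. Outside this event, the normal approximation gives $\bar\lambda=1+\iota$ for both labelings. Hence $\Lambda_R(x)\Lambda_R(x')\le(1+\iota)\lambda\lambda'+\iota$. Apply the normal approximation once more, and then Lemma \ref{lem:gauss}. By Lemma \ref{lem:entropy} and \eqref{eq:budget},
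\[
(1+\varepsilon)\rho\,g(Q)\le\frac\alpha Jn_R\KL(P_R)+\iota,\qquad C\eta^2\|\tilde Q\|^2\le\frac\alpha J\tilde n_R\KL(\tilde P_R)+\iota .
\]
This proves \eqref{eq:cell}.

\emph{Step 4: the provisional digits are nearly uniform.} Under a reference law $\Prob_{\rm ref}$, let $x$ and $x'$ be independent draws from the prior, and let all provisional digits be independent and uniform. The actual digits are produced by the same rule as before, with the same functions $p_i$.

Let $\Lambda^j(x)$ be the product of $\Lambda_R(x)$ over the levels below $j$. Let $Z_j$ be its prior mean, which is the density of the digits of these levels relative to $\Prob_{\rm ref}$. Put $\sigma_j=\E\log Z_j\ge0$. We will show that
\begin{equation}\label{eq:sigma}
\sigma_J\le\iota N .
\end{equation}

Put $\zeta_i=\max_b|Bp_i(b)-1|$, with $\zeta_i=0$ in the pool. Given the labels, the lower levels and all provisional digits of a level, the actual digits are independent, and $b_i\ne b_i'$ with probability at most $\zeta_i$. Let $\Theta_j$ be the sum of $\zeta_i^2$ over all units and all levels below $j$. The chain rule and Pinsker's inequality give $\E\Theta_j\le C\sigma_j$.

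Let $\Prob_j$ have density $\Lambda^j(x)\Lambda^j(x')/Z_j$ relative to $\Prob_{\rm ref}$. Under it, $x$ and $x'$ are independent posterior draws given the digits of levels below $j$, so Step 2 applies. Let $\Psi^*$ be the maximum over these levels of the sum of $\Psi_R$ within a level.

For $j'<j$, apply \eqref{eq:cell} with $T=0$ at the levels $j-1,\dots,j'$. With $\sum\Gamma_R$ taken over these levels,
\[
\E_j\Big[\frac{Z_j}{Z_{j'}}e^{-\sum\Gamma_R}\Big]\le\E_{\rm ref}\frac{\Lambda^{j'}(x)\Lambda^{j'}(x')}{Z_{j'}}=1 .
\]
Jensen's inequality yields
\begin{equation}\label{eq:a}
\sigma_j-\sigma_{j'}\le\frac{j-j'}J\,\E_j\Psi^*+\iota N .
\end{equation}

Next we bound $\E_j\Psi^*$. A \emph{profile} consists of a level below $j$ and a possible table of pair counts for the main and pool units of all its cells. There are at most $\exp\{C(N/w)\log w\}\le e^{\iota N}$ profiles. Fix a profile and $x,x'$, and define
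\[
h_i=\varepsilon+(1-\varepsilon)L^2P(x_i,x_i').
\]
Here $P$ is the frequency matrix that the profile gives to the class, main or pool, and to the cell containing unit $i$. We take $P$ uniform if that class is empty in the profile. Thus $h_i$ is a function of the actual digits of unit $i$, with values in $[\varepsilon,L^2]$.

By successive conditional expectations under uniform digits, $h_i$ is its mean $\bar h_i$ times one factor $f_i(b_i)$ per level. Given the lower levels, $f_i$ has mean one and is bounded above and below. With $d_i=\|f_i-1\|_\infty$, the correction rule and strict concavity give
\[
\E_{\rm ref}[f_i(b_i)^{1-\varepsilon}\mid b']\le f_i(b_i')^{1-\varepsilon}e^{C\zeta_id_i},\qquad\frac1B\sum_bf_i(b)^{1-\varepsilon}\le e^{-cd_i^2}.
\]
Also $C\zeta_id_i\le C'\zeta_i^2+cd_i^2/2$. After normalization, $f_i^{1-\varepsilon}$ is a density $1+t_i$ with $\|t_i\|_\infty\le Cd_i$. So if $\delta$ is small, the remaining factor $\exp(-c\sum d_i^2/2)$ absorbs the term $\delta T$ in \eqref{eq:cell}. Integrating out the levels one at a time gives
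\[
\E_{\rm ref}\Big[\Lambda^j(x)\Lambda^j(x')\,e^{-\sum\Gamma_R-C'\Theta_j}\prod_ih_i^{1-\varepsilon}\ \Big|\ x,x'\Big]\le\prod_i\bar h_i^{1-\varepsilon},
\]
where $\sum\Gamma_R$ now runs over all levels below $j$.

The right side has mean at most one under independent uniform labels. The prior has density at most $e^{\iota N}$ relative to such labels. For the realized profile at the level attaining $\Psi^*$, concavity of the logarithm gives $\sum\log h_i\ge(1-\varepsilon)\Psi^*$. Summing over the profiles, we obtain
\[
\E_j\Big[Z_j\exp\Big\{(1-\varepsilon)^2\Psi^*-\sum\Gamma_R-C'\Theta_j\Big\}\Big]\le e^{\iota N}.
\]
We have $\E_j\sum\Gamma_R\le\alpha\E_j\Psi^*+\iota N$ and $\alpha<(1-\varepsilon)^2$. So Jensen's inequality gives
\begin{equation}\label{eq:b}
\E_j\Psi^*\le C\sigma_j+\iota N .
\end{equation}
Together, \eqref{eq:a} and \eqref{eq:b} imply $\sigma_j\le2\sigma_{j'}+\iota N$ whenever $j-j'\le J/(2C)$. A bounded number of applications, starting from $\sigma_0=0$, proves \eqref{eq:sigma}.

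\emph{Step 5: conclusions.} Consider a cell that is regular for $(x,x)$. Apply the normal approximation to $\lambda|G_{km}|^2$ and $\lambda|G_{k0}+\sqrt{\eta'}U_k|^2$, treating $\bar\lambda$ and the event $|U|>Y$ as in Step 3. The second moments of $G_{km}$ and $G_{k0}+\sqrt{\eta'}U_k$ then exceed their values under $\nu$ by at most $\iota$. Irregular cells contribute $\iota$ to the averages, by Step 2 and \eqref{eq:mom}. For $m\ge1$, the pool part of $S_{km}$ has second moment $O(\eta)$. So (ii) holds for the provisional digits, with $O(\sqrt\eta)$ in place of $M^{-1/3}$.

Given $x$ and $b'$, passing to the actual digits changes $S_{km}$ by a vector with second moment at most
\[
\frac Cw\Big[\Big(\sum_{i\in R}\zeta_i\Big)^2+\sum_{i\in R}\zeta_i\Big]\le\frac Cw\Big(1+n_R\sum_{i\in R}\zeta_i^2\Big).
\]
Its average is $\iota$, by \eqref{eq:sigma} and the exponential tail of $n_R$ beyond $2w$. This proves (ii).

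Finally, $\Prob(Z_J<1/N)\le1/N$. The posterior probability of $x$ is its prior probability, which is at most $L^{-N}e^{\iota N}$, times $\Lambda^J(x)/Z_J$. Now \eqref{eq:Lam} and \eqref{eq:budget} give (iii).
\end{proof}

\subsection*{Proof of Proposition \ref{prop:relabel}}

\begin{proof}
We think of the index of a unit as time.

\emph{Step 1: offsets and streams.} The \emph{bridge} of a measure $\mu$ on a strip $I$ has the coordinates
\[
\mu(\text{first $b$ children of }I)-\frac bB\,\mu(I),\qquad1\le b<B .
\]
The \emph{offset} of a cell $R$ is the bridge of $\sum_{i\in R}v_{x_i}\delta_{s_i}$ on its strip. It is a fixed linear function of the vectors $\sqrt wS_{k0}$. Using a fixed linear right inverse, write it as $-\sum_a(v_{a+1}-v_a)\xi_R^a$, with labels read modulo $L$ and $\xi_R^a\in\mathbb R^{B-1}$. By Proposition \ref{prop:plant}, the $\xi_R^a$ along one strip are independent and centered. The Cauchy--Schwarz inequality gives
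\begin{equation}\label{eq:xi}
\Ave|\xi_R^a|^8\le Cw^4\sqrt\gamma\,Y^7\le w^4M^{-19}.
\end{equation}

In each level-$0$ slab, split the pool units with label $a$ into consecutive \emph{batches} of size $M$. These batches form \emph{stream} $a$. We select one unit from each batch and relabel it $a+1$. All streams have equally many batches, so the resulting $X$ is an assignment.

Let $W_I^a(t)$ be the bridge on $I$ of the units selected in stream $a$ by time $t$, minus the sum of $\xi_R^a$ over the cells of $I$ whose slabs have ended by time $t$. The bridge of $\sum_{i\le t}v_{X_i}\delta_{s_i}$ on $I$ then equals
\begin{equation}\label{eq:decomp}
\big(\text{bridge under $x$ of the unfinished slab, up to time $t$}\big)+\sum_a(v_{a+1}-v_a)W_I^a(t).
\end{equation}

\emph{Step 2: selection.} When the selected unit lies in $I$, we call this a \emph{hit} of $I$. We want its next digit to obey the following rule of strength $\theta'$. Draw a uniform proposed digit, a uniform direction, and a coin with success probability $\theta'$. A success is an \emph{opportunity} to move to the adjacent digit in that direction, if there is one. Such a move changes exactly one coordinate of $W_I^a$, by $\pm1$. Make the move if this change is opposite in sign to the value of that coordinate before the hit. The resulting digit has a density $1+f_I$ with $|f_I|\le\theta'$.

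To realize the rule, we generate the digits of a batch together with its selection. Choose the selected unit $i^*$ uniformly, and start with weights $\pi_i=1/M$. Use strength $\theta=u^{1/20}/\sqrt\ell$ as long as all weights have stayed in $[M^{-3/2},M^{-1/2}]$. From then on use strength $1/\ell$, and call the hits \emph{weak}. At each level, with unit $i$ in strip $I_i$, put
\[
e_i=\frac{f_{I_i}(b_i)}{1-\pi_i},\qquad e_\pi=\sum_i\pi_ie_i .
\]
Draw the $M$ digits with density $1+e_{i^*}-e_\pi$, and replace each $\pi_i$ by $\pi_i(1+e_i-e_\pi)$. The weights always remain in $[cM^{-3/2},CM^{-1/2}]$, since there are at most $\ell$ levels.

Given $i^*$, its digit has density $1+f_{I_{i^*}}$, as required. We then draw the proposal, direction and coin from their conditional law. If $i^*$ is not given, induction shows that $\pi$ is its posterior and that all digits of the batch are independent and uniform, whatever happened at earlier times. We draw the main digits of each slab when it ends, by the procedure of Section \ref{sec:plant}. The joint law in that section is therefore unchanged.

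No variable is drawn using a higher level. So we may equally generate the labels and all the $i^*$ first, and then proceed level by level. Three facts follow.
\begin{enumerate}
\item[(a)] Given earlier times, a batch hits a given level-$j$ strip with probability at least $cM^{-1/2}B^{-j}$. A level-$j$ slab contains at least $cB^jw/M^2$ batches of each stream. So $n$ consecutive such slabs contain at least $nn_1$ hits, where $n_1=cwM^{-5/2}$, except with probability $e^{-cnn_1}$.
\item[(b)] The increments of $\log\pi_i$ are $O(\theta)$, with conditional means $O(\theta^2)$. By Azuma's inequality, a batch has a weak hit with probability at most
\[
2M\exp\{-c\log^2M/(\theta^2\ell)\}\le\exp(-cu^{11/10}).
\]
This is smaller than every fixed power of $1/\ell$.
\item[(c)] Given the labels, the selections and the lower levels, the hits of $I$ and their strengths are known. Their proposals, directions and coins are then independent.
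\end{enumerate}

\emph{Step 3: the states stay small.} Let $t$ be either uniform on $\{1,\dots,N\}$ or equal to $N$. We show that
\begin{equation}\label{eq:W}
\Ave|W_I^a(t)|^2=o(\ell).
\end{equation}
Fix one coordinate $W$. We bound its positive part; the negative part is treated in the same way. Let $P_n$ be the total contribution to $W$ of the proposals at the last $n$ hits. Let $N_n$ count the opportunities to decrease $W$ at those hits. Let $O_n$ be the sum of this coordinate of $\xi_R^a$ over the last $n$ finished slabs, and let $N_n'$ count the opportunities to decrease $W$ in those slabs.

Since the last time that $W\le0$, every opportunity to decrease $W$ has been used and no increasing move has been made, except possibly at the first hit. Hence
\[
W(t)\le2+\max_n\big(|P_n|-N_n/2\big)_++\max_{n\ge1}\big(|O_n|-N'_{n-1}/2\big)_+ .
\]

Consider the first maximum under the conditioning in (c). If all strengths are at least $\theta'$, then $\exp\{c\theta'(\pm P_n-N_n/2)+c'\theta'^2n\}$ is a supermartingale for suitable $c,c'>0$. So the maximum always has second moment $O(\ell^2)$, and the terms with $n>\ell^3$ are negligible. If none of the last $\ell^3$ hits is weak, the second moment is $O(\theta^{-2})=o(\ell)$. By (a) and (b), the probability of the contrary event, averaged over the strips, is smaller than every fixed power of $1/\ell$.

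For the second maximum, put $d=\sqrt w\,M^{-3}$. Let $d_n=d$ for $n\le\ell^{20}$ and $d_n=1/\ell$ for larger $n$. Note that $\theta n_1\gg d$ and $n_1\gg1$. By (a)--(c) and Chernoff's bound, $N'_{n-1}\ge2nd_n$ for each $n\ge2$ outside an exceptional event. For $n\le\ell^{20}$, the probability of this event, averaged over the strips, is smaller than every fixed power of $1/\ell$. For larger $n$, it is at most $e^{-n/\ell}$. Since $\E O_n^4\le C(nwY^2)^2$, the exceptional events contribute $o(1)$ to the second moment. The rest contributes at most
\[
Cd^2+C\sum_n\frac{\E O_n^8}{(nd_n)^6}.
\]
By independence and centering, $\E O_n^8\le Cn^3\sum\E|\xi_R^a|^8$, where the sum is over the $n$ cells involved.

Now average over levels, strips and $t$. For uniform $t$, the cell at any given lag has average eighth moment at most a constant times \eqref{eq:xi}. The same holds for $t=N$ once we average over the random order of the slab sizes, because all slabs of one level then have the same law. The last display therefore averages to at most
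\[
Cd^2+Cw^4M^{-19}\big(d^{-6}+\ell^{-14}\big)=O(w/M)+o(1)=o(\ell).
\]
This proves \eqref{eq:W}.

\emph{Step 4: the discrepancy.} Let $\Delta_t(s)=\sum_{i\le t}v_{X_i}\one(s_i\le s)$. The gaps between the ordered $\tau_i$ have mean $1/(N+1)$ and are independent of the construction. So, with $t$ uniform,
\begin{equation}\label{eq:split}
\E\,\cE(X)\le\E\|\Delta_t\|^2+\E\|\Delta_N\|^2+\E|\Delta_t(1)|^2 .
\end{equation}
The last term is $O(w)$. Indeed, finished level-$0$ slabs are balanced, and within a slab the labels $x$ are completely randomized. Also, the numbers selected in two streams differ by at most one plus the difference of their pool label counts.

For a strip $I$, put $A_k=\sum_{i\le t,\,s_i\in I}v_{X_i}\phi_k(b_i)$. This is a fixed linear function of \eqref{eq:decomp}. Apply \eqref{eq:cos} in time to the unfinished slab, and use Proposition \ref{prop:plant}(ii) and \eqref{eq:W}. The frequencies $m>Y^4$ contribute $O(w/Y^2)=o(\ell)$, and $m=0$ contributes $o(\ell)$. Hence
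\[
\Ave|A_k|^2\le\sum_{m\ge1}\frac{(L-1)w}{\pi^2(m^2+Y^2/k^2)}+o(\ell)\le kV+o(\ell),\qquad V=\frac{(L-1)^2JH}{8r}.
\]
For $t=N$ there is no unfinished slab, and the bound holds with $V=0$.

Let $\Delta^j$ be the linear interpolant of $\Delta_t$ at the endpoints of the level-$j$ strips, and let $D_j=\Delta^{j+1}-\Delta^j$. On each strip, $D_j$ interpolates the bridge. By convexity and \eqref{eq:cos}, with an absolute constant $C$,
\[
\sum_{j<J}\E\|D_j\|^2\le JV\sum_{k=1}^{B-1}\frac k{\omega_{B,k}^2}+o(\ell^2)\le\frac{JV(H+C)}{\pi^2}+o(\ell^2).
\]
Let $y_j$ be the expected squared increment of $\Delta_t$ across a strip, averaged over the strips of level $j$. Parseval's identity shows that $y_{j+1}-B^{-2}y_j$ is the level-$j$ average of $B^{-2}\sum_k\E|A_k|^2$. Since $y_0=O(w)$, we get $\sum_jy_j\le JV+o(\ell^2)$.

Given the labels, the selections and the lower levels, the law of level $j$ is invariant under replacing all its digits $b$ by $B+1-b$. This reflection multiplies $G_{km}$ and $U_k$ by $(-1)^k$, so it preserves $\lambda$. It also commutes with the correction and selection rules. It reverses the sign of $\int_ID_j$, which therefore has conditional mean zero. On $I$, the function $\Delta^j$ differs from its midpoint value by at most the increment across $I$. Thus
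\[
|\E\langle\Delta^j,D_j\rangle|\le\big(y_j\,\E\|D_j\|^2\big)^{1/2}.
\]
The uniform digits of levels $J$ and higher add only $O(N/B^J)=O(\ell^{3/2})$ to $\E\|\Delta_t\|^2$. Expanding $\|\Delta^{j+1}\|^2$ and summing over $j$ gives
\[
\E\|\Delta_t\|^2\le\frac{JVH}{\pi^2}\big(1+CH^{-1/2}\big)+o(\ell^2),\qquad\E\|\Delta_N\|^2=o(\ell^2),
\]
again with $C$ absolute. As $JH\le\ell(1+C/H)$, the proposition follows from \eqref{eq:split}.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:hist}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $r_0$ for the rate in the theorem, and put $R_N=N^2a_p/(L\cE_{r_0})$. There are at least $L^N/(N+1)^L$ assignments. So Theorem \ref{thm:lower} and \eqref{eq:rep} give $\Prob(R_N\le\kappa)\to0$ for every $\kappa<1$.

For the upper bound, take $r=r_0/(1+5\varepsilon)$. This satisfies the condition of Proposition \ref{prop:plant} when $\varepsilon$ is small. Let $\mathcal A$ be the set of assignments with criterion strictly below $a_p$. It is determined by the covariates and has at most $L^Ne^{-r_0N}$ elements.

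If the assignment $X$ of Proposition \ref{prop:relabel} lies in $\mathcal A$, then $x$ is within Hamming distance $N/M$ of $\mathcal A$. This neighborhood has at most $L^Ne^{-r_0N+o(N)}$ elements. Proposition \ref{prop:plant}(iii) therefore gives $\Prob(X\in\mathcal A)\to0$. Outside this event, $R_N\le\cE(X)/\cE_{r_0}$, and so
\[
\limsup_{N\to\infty}\E\big[R_N\one(X\notin\mathcal A)\big]\le(1+5\varepsilon)\big(1+C_0H^{-1/2}\big).
\]
The right side is arbitrarily close to one for small $\varepsilon$ and large $B$. Together with the lower bound, this forces $R_N\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hist}]
Condition on the number of units in each rectangle. In a rectangle of positive density the units are independent and uniform, and the logarithm of their number is $\log N+O(1)$ with probability tending to one. On that rectangle, $\Delta$ is the discrepancy function of its own units plus an additive function. Theorem \ref{thm:lower} with $r=\log L$, applied in each rectangle and weighted by its area, gives the lower bound.

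For the upper bound, set aside fewer than $L$ units in each rectangle and assign the rest optimally within it. Divide the units set aside equally among the groups. By Theorems \ref{thm:main} and \ref{thm:lower}, the two marginal terms of \eqref{eq:rep} are $o(\log^2N)$ in probability for each of these local assignments. The additive functions above, the restrictions of $\Delta$ to empty rectangles, and the two global marginals are all sums of boundedly many local marginals, up to $O(1)$. They are therefore negligible, and $\cE(X)\le(A+o(1))\cE_{\log L}$ in probability.
\end{proof}

\end{document}
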